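# COHERENCE-BASED ERROR CERTIFICATES FOR BASIS-PURSUIT DE-QUANTIZING AND THEIR SUM-OF-SQUARES OPTIMALITY FOR WIDE GAUSSIAN DICTIONARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much of the accuracy of basis-pursuit de-quantizing can be verified efficiently. We give two deterministic coherence-based guarantees, one computed from the observed data and one from the dictionary alone. For wide Gaussian dictionaries, we prove that sum-of-squares proofs cannot essentially improve either of them. Consider $k$-sparse unit-energy signals, a sufficiently small fixed quantizer step, and $m=k^\beta$ measurements, where $\beta>2$ is not an even integer. The true error is at most $k/m$ up to logarithms. The best error verifiable from the data is $\min\{k/\sqrt m,\,k^{5/2}/m\}$ up to a factor $k^{o(1)}$. The best error verifiable in advance does not tend to zero, and we find its exact limit. The lower bounds hold for dictionaries with $N$ columns, $\log N=k^{o(1)}$, and proofs of degree at most $c\log N/\log k$. This covers every fixed degree when $N$ is a large enough power of $k$.

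**Index Terms—** De-quantizing, sparse recovery, coherence, verifiable guarantees, sum-of-squares proofs.

## 1. INTRODUCTION

A vector $x\in\mathbb R^N$ with at most $k$ nonzero entries is to be estimated from

$$z=Ax+e,\tag{1}$$

where $A\in\mathbb R^{m\times N}$ and $N\ge m$. Our main example is $z=Q_\alpha(Ax)$, where $Q_\alpha$ rounds entrywise to $\alpha\mathbb Z$, without dither.

Pope, Studer, and Baes [1] sought efficiently computable guarantees for decoders that constrain the $\ell_p$-norm of the residual. Their coherence-based bound for quantization noise is the same for $p=\infty$ as for $p=2$, although their experiments show that the norm matters. This leaves the question whether any efficiently computable guarantee can show the improvement.

The answer depends on when the guarantee is computed. An *a priori* guarantee depends on $A$ alone and covers all signals. An *a posteriori* guarantee may also use $z$, and covers all sparse signals that could have produced $z$.

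**Contributions:** We prove an a posteriori guarantee computed by one linear program (Theorems 2 and 3), and an a priori guarantee based on higher-order coherence (Theorem 4). Our main result, Theorem 5, gives matching lower bounds for sum-of-squares (SoS) proofs. The table summarizes the outcome for Gaussian $A$, in the regime stated in the abstract.

| Quantity | Value |
|---|---|
| True error | $O(k\log N/m)$ |
| Verifiable a posteriori, $2<\beta\le3$ | $k^{1+o(1)}/\sqrt m$ |
| Verifiable a posteriori, $\beta\ge3$ | $k^{5/2+o(1)}/m$ |
| Verifiable a priori, $2j<\beta<2j+2$ | $\alpha/\zeta_j+o(1)$ |

Here $\zeta_j$ is the largest zero of the Hermite polynomial $\mathrm{He}_{j+1}$. The lower bounds need no complexity assumption. All of them follow from one result, Theorem 8, which turns a bound on $\chi^2$-divergences into an SoS lower bound.

**Notation:** The rows of $A$ are $a_1,\dots,a_m$. We call $A$ *Gaussian* if its entries are independent $\mathcal N(0,1)$ variables, so our $A/\sqrt m$ corresponds to the dictionary in [1]. We write $|y|_p=m^{-1/p}\|y\|_p$ and $\kappa=\max\{1,\max_{i,l}|a_{il}|\}$. The vector $x_{\mathcal X}$ is a best $k$-term approximation of $x$. The *thresholds* of $Q_\alpha$ are the points of $\alpha(\mathbb Z+\frac12)$. Finally, $G\sim\mathcal N(0,1)$, and $\mathrm{He}_t$ is the monic Hermite polynomial of degree $t$ for $G$.

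## 2. BACKGROUND

For $p\ge2$ and $0<q\le1$, the decoder studied in [1] is

$$(\mathrm{BP\,DQ}_{p,q})\qquad\text{minimize }\|\hat x\|_q\ \text{ s.t. }\ |z-A\hat x|_p\le\varepsilon .$$

In our normalization, its guarantee for $q=1$ reads as follows.

**Theorem 1** ([1, Thm. 3])**.** *Let $A$ have columns of norm $\sqrt m$ and coherence $\mu$, with $k<(1+\mu^{-1})/2$. If $|e|_p\le\eta\le\varepsilon$, then*

$$\|x-\hat x\|_2\le C(\eta+\varepsilon)+C'\|x-x_{\mathcal X}\|_1,$$

*with constants determined by $\mu$ and $k$.*

For quantization one takes $\eta=\varepsilon=\alpha/2$ for every $p$, and the bound is of order $\alpha$.

Probabilistic results say more. For Gaussian $A$ and uniform noise, [2] obtains the error $O(\alpha/\sqrt{p+1})$ from roughly $(k\log(N/k))^{p/2}$ measurements, while stability alone needs far fewer [3]. With dither, the error decays polynomially in $m$ [4], and consistent sparse estimates have error $k/m$ up to logarithms [5].

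For fixed $\alpha$ and unit-energy signals, the last rate needs no dither. A Gaussian row puts a unit vector and any vector at distance $\Delta$ from it on opposite sides of the threshold $\alpha/2$ with probability at least $c_\alpha\min\{\Delta,1\}$. For $k$-sparse pairs, these events cut out $(mN)^{O(k)}$ subsets of any $2m$ rows. The $\varepsilon$-net argument [6] then gives the first line of the table. None of these results tells a user whether a particular matrix is good.

Verifiable recovery conditions were developed in [8]. For restricted isometries, verification appears to be hard when $m\ll k^2$: see the conditional result [9] and the low-degree bound [10]. We work with $m\gg k^2$, where restricted isometry is easy to verify.

The closest SoS lower bound is that of Diakonikolas, Karmalkar, Pang, and Potechin [11]. It concerns a dense hidden direction with prescribed empirical moments, and is proved by pseudo-calibration [12] and graph matrices. We need a sparse direction and a separate hard constraint for every measurement, and our proof is different.

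We borrow several ideas. Measurements close to a threshold are the "critical inequalities" of [13]. Hiding a direction by Gauss–Hermite moment matching is due to [14]. Our pseudo-moments are local likelihood ratios, as in [15], and subsampling of relaxations was studied in [16]. Lemma 7 is a stable form of a classical extremal property of Gaussian quadrature [17].

## 3. COHERENCE-BASED RECOVERY GUARANTEES

Let $\lambda$ be a probability vector on the rows, and let $g\sim\mathcal N(0,I_N)$. The *weighted coherence of order $t$* is

$$\mu_t(\lambda)=\max_{l_1,\dots,l_t}\Big|\sum_i\lambda_i\,a_{il_1}\cdots a_{il_t}-\mathbb E[g_{l_1}\cdots g_{l_t}]\Big| .$$

It is computable in polynomial time for fixed $t$. We write $\mu_t$ when $\lambda$ is uniform. If the columns have norm $\sqrt m$, then $\mu_2$ is the usual coherence. Expanding the power gives, for all $h\in\mathbb R^N$,

$$\Big|\sum_i\lambda_i\langle a_i,h\rangle^t-\mathbb E[G^t]\,\|h\|_2^t\Big|\le\mu_t(\lambda)\|h\|_1^t .\tag{2}$$

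### 3.1. An a posteriori guarantee

Let $r_i(v)=\langle a_i,v\rangle-z_i+\alpha/2$ be the height of the $i$th measurement of $v$ above the lower end of the observed bin. Put $\bar r(v)=\sum_i\lambda_ir_i(v)$.

**Theorem 2.** *Let $x$ be $k$-sparse, let $z=Q_\alpha(Ax)$, and let $\hat x$ solve $(\mathrm{BP\,DQ}_{\infty,q})$ with $\varepsilon=\alpha/2$. If*

$$\mu_1(\lambda)\le\frac1{16\kappa k},\qquad\mu_2(\lambda)\le\frac1{8k},\tag{3}$$

*then*

$$\|x-\hat x\|_2\le\min\Big\{\sqrt{8\alpha\,\bar r(\hat x)},\ 16\kappa\sqrt k\,\bar r(\hat x)\Big\}.\tag{4}$$

The conditions (3) are linear inequalities in $\lambda$, and $\bar r(\hat x)$ is linear in $\lambda$. One linear program therefore finds the best bound (4) from $A$, $z$, and $\hat x$. The next result shows that this bound decays with $m$.

**Theorem 3.** *For $\alpha\in(0,1)$ there is $C=C(\alpha)$ with the following property. Let $A$ be Gaussian with $N\ge m\ge Ck^2\log^2N$, and let $x$ be a fixed $k$-sparse unit vector. With probability at least $1-C/N$, some $\lambda$ satisfies (3) and makes the right side of (4) at most*

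$$C\min\Big\{\frac{k\log N}{\sqrt m},\ \frac{(k\log N)^{5/2}}m\Big\}.$$

### 3.2. An a priori guarantee

Let $Z_j$ have the Gauss–Hermite distribution on the $j+1$ zeros of $\mathrm{He}_{j+1}$. Its moments agree with those of $G$ through order $2j+1$ [17]. We write $\|Z_j\|_p$ for its $L^p$-norm. Thus $\|Z_1\|_p=1$, $\|Z_2\|_p=3^{1/2-1/p}$, and $\|Z_j\|_\infty=\zeta_j\sim2\sqrt j$.

**Theorem 4.** *Let $j\ge1$, let $p$ be an even integer or $\infty$, and put $\delta=\max_{1\le t\le j}(16k)^t\mu_{2t}$. There is $C=C(j,p)$ such that, if $C\delta<\|Z_j\|_p$ and $|e|_p\le\eta\le\varepsilon$, then for every $x\in\mathbb R^N$ each solution of $(\mathrm{BP\,DQ}_{p,q})$ satisfies*

$$\|x-\hat x\|_2\le\max\Big\{\frac{\eta+\varepsilon}{\|Z_j\|_p-C\delta},\ k^{\frac12-\frac1q}\|x-x_{\mathcal X}\|_q\Big\}.$$

*Proof.* Theorems 2–4 are proved in Appendix A. ∎

## 4. OPTIMALITY OF THE GUARANTEES

### 4.1. The model of verification

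Consider a system of polynomial equations and inequalities $f\ge0$. A *degree-$D$ SoS proof* of $P\ge0$ is an identity

$$P=\sum_tg_t^2f_t+(\text{polynomial multiples of the equations}),$$

where each $f_t$ is a possibly empty product of the polynomials $f$, and every summand has degree at most $D$. A *refutation* is a proof of $-1\ge0$. Such proofs are sought by semidefinite programming.

An unknown vector $x$ is declared *sparse* through selector variables $s$, with $s_l^2=s_l$, $x_l=s_lx_l$, and $k-\sum_ls_l\ge0$. To exclude an error of size $\Delta$, one must refute one of the following systems.

- **(P)**, *a posteriori.* The signal $x_0$ and the data $z=Q_\alpha(Ax_0)$ are given. The unknown $x$ is sparse, $0\le r_i(x)\le\alpha$ for all $i$, and $\|x-x_0\|_2^2=\Delta^2$.

- **(N$_p$)**, *a priori, bounded noise.* The unknown $h$ is sparse, $\|h\|_2^2=\Delta^2$, and $|Ah|_p^p\le1$. For $p=\infty$, the last condition is $-1\le\langle a_i,h\rangle\le1$ for all $i$.

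- **(U)**, *a priori, quantization.* The unknowns $x,x'$ are sparse unit vectors with $\|x-x'\|_2^2=\Delta^2$. The vectors $u=Ax$ and $u'=Ax'$ satisfy $(u_i-u_i')^2\le\alpha^2$ and $(u_i-t)(u_i'-t)\ge0$ for all $i$ and all thresholds $t$.

For each system, $\Delta_D$ is the supremum of the $\Delta\ge0$ for which there is no degree-$D$ refutation.

Centering (P) at the true signal loses no generality. A proof that all consistent sparse vectors satisfy $\|x-\bar x\|_2^2\le R^2$, for any estimate $\bar x$, refutes (P) for $\Delta>2R$. Likewise, a solution $h$ of (N$_p$) causes an error of size $\Delta$: take $x=h$, $e=-Ah/2$, and $\eta=\varepsilon=1/2$, so that $\hat x=0$.

### 4.2. Main result

**Theorem 5.** *Fix $\beta>2$, $\alpha\in(0,1)$, and $p\in\{2,4,\dots\}\cup\{\infty\}$. Put $j=\lfloor\beta/2\rfloor$. There are $D_0$ and $c>0$, depending only on $\beta$ and $p$, with the following property. Let $k\to\infty$, let $A$ be Gaussian, and suppose that*

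$$m=\lfloor k^\beta\rfloor,\qquad\log N=k^{o(1)},\qquad D_0\le D\le c\,\frac{\log N}{\log k}.\tag{5}$$

*Then each of the following holds with probability tending to one.*

*(a) For a deterministic unit vector $x_0$ with at most $k/2$ nonzero entries,*

$$\Delta_D(\mathrm P)=k^{o(1)}\min\Big\{\frac k{\sqrt m},\ \frac{k^{5/2}}m\Big\}.$$

*(b) If $\beta\ne2j$, then $\Delta_D(\mathrm N_p)=1/\|Z_j\|_p+o(1)$.*

*(c) If $\beta\ne2j$ and $\alpha\le\alpha_j$, where $\alpha_j>0$ depends only on $j$, then $\Delta_D(\mathrm U)=\alpha/\zeta_j+o(1)$.*

*Proof.* The general lower bound is in Appendix B, and Appendix C applies it. ∎

Part (b) answers the question left by [1] in this model. For $2<\beta<4$ the limit equals $1$ for every admissible $p$, so no improvement over $p=2$ can be verified in advance. The first improvement appears beyond $m=k^4$, and for $p=\infty$ it is exactly a factor $\sqrt3$. Part (c) shows that knowledge of the quantizer adds nothing to this.

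The exponent $5/2$ in (a) can be understood as follows. Suppose that a measurement lies at distance $\tau\Delta$ above a threshold, with $\tau<1$. It forces the normalized error in that row to exceed $-\tau$. A distribution on $\{-\tau,1/\tau\}$ obeys this restriction and still has mean $0$ and variance $1$. It is exposed only by its third moment, which contributes about $\tau^{-2}k^{-3}$ to the relevant $\chi^2$-divergence. Giving up the variance costs $k^{-2}$ instead. The rows have density about $m\Delta$ in $\tau$, so the total is

$$m\Delta\int_0^1\min\{k^{-2},\tau^{-2}k^{-3}\}\,d\tau\asymp m\Delta k^{-5/2}.$$

The rate $k/\sqrt m$ takes over when the atom at $1/\tau$ no longer fits inside the bin.

The SoS lower bounds need the width condition in (5). For all $N\ge m$ we prove a weaker statement: polynomials of degree up to a small power of $k$ cannot separate Gaussian dictionaries from the planted dictionaries used in our proof (Proposition 10).

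## 5. CONCLUSION

Coherence can certify the benefit of an $\ell_\infty$ constraint once the rows are reweighted according to the data. For wide Gaussian dictionaries, the resulting bound has the best exponents available to SoS proofs of degree up to $c\log N/\log k$. In the same regime, a priori guarantees gain only a constant factor. We have not proved the SoS lower bounds for $N$ comparable to $m$, and we claim no lower bound against arbitrary polynomial-time verifiers.

## A. PROOFS OF THEOREMS 2–4

**Lemma 6.** *Let $x$ be feasible for $(\mathrm{BP\,DQ}_{p,q})$, let $\hat x$ be a minimizer, and put $h=\hat x-x$. Then*

$$\|h\|_1\le2\sqrt k\|h\|_2+2\big(\|h\|_2/\sqrt k\big)^{1-q}\|x-x_{\mathcal X}\|_q^q .$$

*Proof.* Minimality and the triangle inequality for $\|\cdot\|_q^q$ give

$$\|h_{S^c}\|_q^q\le\|h_S\|_q^q+2\|x-x_{\mathcal X}\|_q^q$$

for $S=\mathcal X$. Hence this also holds when $S$ indexes the $k$ largest entries of $h$. Let $t\le\|h\|_2/\sqrt k$ be the smallest magnitude on this $S$. Then $\|h_{S^c}\|_1\le t^{1-q}\|h_{S^c}\|_q^q$ and $t^{1-q}\|h_S\|_q^q\le\|h_S\|_1\le\sqrt k\|h\|_2$. ∎

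*Proof of Theorem 2.* Put $w=Ah$. Lemma 6 gives $\|h\|_1\le2\sqrt k\|h\|_2$. By (2) and (3),

$$\sum_i\lambda_iw_i^2\ge\tfrac12\|h\|_2^2,\qquad|\bar r(\hat x)-\bar r(x)|\le\frac{\|h\|_2}{8\kappa\sqrt k}.\tag{6}$$

Each $w_i=r_i(\hat x)-r_i(x)$ is a difference of two numbers in $[0,\alpha]$. For either choice of $v\in\{x,\hat x\}$, it follows that

$$W:=\sum_i\lambda_i|w_i|\le\bar r(x)+\bar r(\hat x)\le2\bar r(v)+\frac{\|h\|_2}{8\kappa\sqrt k}.$$

Moreover, $\frac12\|h\|_2^2\le\|w\|_\infty W$. Using $\|w\|_\infty\le2\kappa\sqrt k\|h\|_2$, we obtain $\|h\|_2\le16\kappa\sqrt k\,\bar r(v)$, and therefore $W\le4\bar r(v)$. Using $\|w\|_\infty\le\alpha$ now gives $\|h\|_2^2\le8\alpha\bar r(v)$. The choice $v=\hat x$ proves (4). ∎

The choice $v=x$, together with (6), also gives

$$\bar r(\hat x)\le3\bar r(x).\tag{7}$$

*Proof of Theorem 3.* Choose a threshold $t\in(1,1+\alpha]$, and let $(t_1,t_2,t_3)=(-t,\alpha/2,t)$. The weights

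$$\frac{1+t\alpha/2}{2t(t+\alpha/2)},\qquad\frac{t^2-1}{t^2-\alpha^2/4},\qquad\frac{1-t\alpha/2}{2t(t-\alpha/2)}$$

are positive. They define a distribution on these three thresholds with mean $0$ and variance $1$.

Let $\xi=C_1k^2\log^2N/m$, and let $U_s$ be $G$ conditioned on $(t_s,t_s+\xi]$. The hypothesis on $m$ allows us to assume that $\xi$ is small in terms of $\alpha$. Since the Vandermonde system is invertible, continuity gives positive $p_1,p_2,p_3$ with

$$\sum_sp_s=1,\qquad\sum_sp_s\mathbb EU_s=0,\qquad\sum_sp_s\mathbb EU_s^2=1 .$$

Let $J_s=\{i:\langle a_i,x\rangle\in(t_s,t_s+\xi]\}$. With probability $1-O(1/N)$, we have $|J_s|\ge c_\alpha m\xi$ for all $s$ and $\kappa\le3\sqrt{\log N}$. Set $\lambda_i=p_s/|J_s|$ on $J_s$, and $\lambda_i=0$ elsewhere.

Given the sets $J_s$, their rows are independent. A row in $J_s$ has the law of $U_sx+(I-xx^{\mathsf T})g$. Hence $\sum_i\lambda_ia_i$ has mean $0$, and $\sum_i\lambda_ia_ia_i^{\mathsf T}$ has mean $I$. The entries of these rows are uniformly sub-Gaussian. Bernstein's inequality and a union bound give

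$$\mu_1(\lambda),\ \mu_2(\lambda)\le C_\alpha\sqrt{\frac{\log N}{m\xi}}$$

with probability $1-O(1/N)$. For large $C_1$, this implies (3). Finally, $r_i(x)\le\xi$ whenever $\lambda_i>0$, so (7) gives $\bar r(\hat x)\le3\xi$. Insert this in (4). ∎

**Lemma 7.** *Let $j$ and $p$ be as in Theorem 4. If $y\in\mathbb R^m$ satisfies $|\frac1m\sum_iy_i^{2t}-\mathbb EG^{2t}|\le\delta$ for $1\le t\le j$, then $|y|_p\ge\|Z_j\|_p-C(j,p)\delta$.*

*Proof.* Suppose that $|y|_p\le v\le\|Z_j\|_p$.

For even $p$, let $P(s)$ be the remainder of $s^p$ modulo $\mathrm{He}_{j+1}(s)^2$. It is even, has degree at most $2j$, and agrees with $s^p$ on the support of $Z_j$. The derivative of $s^p$ of order $2j+2$ is nonnegative, so the error formula for Hermite interpolation gives $s^p\ge P(s)$. Therefore

$$v^p\ge\frac1m\sum_iP(y_i)\ge\mathbb EP(G)-C\delta=\|Z_j\|_p^p-C\delta .\tag{8}$$

For $p=\infty$, let $R(s)=\mathrm{He}_{j+1}(s)/(s^2-\zeta_j^2)$, a polynomial of degree $j-1$. Orthogonality gives $\mathbb E[(G^2-\zeta_j^2)R(G)^2]=0$. Since $R^2$ is even,

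$$0\le\frac1m\sum_i(v^2-y_i^2)R(y_i)^2\le(v^2-\zeta_j^2)\,\mathbb ER(G)^2+C\delta .\tag{9}$$

Both cases give the claim, because $\|Z_j\|_p\ge1$. ∎

*Proof of Theorem 4.* Suppose that $\|h\|_2$ exceeds the second term of the maximum. Lemma 6 then gives $\|h\|_1\le4\sqrt k\|h\|_2$. By (2), Lemma 7 applies to $y=Ah/\|h\|_2$. Since $|Ah|_p\le\eta+\varepsilon$, the result follows. ∎

## B. A GENERAL LOWER BOUND

Let $\psi_{\mathbf t}$ be the orthonormal Hermite polynomials on $\mathbb R^d$. For a finitely supported law $\nu$ and $0<\rho<1$, put

$$\chi_\rho(\nu)=\sum_{|\mathbf t|\ge1}\rho^{2|\mathbf t|}\big(\mathbb E_\nu\psi_{\mathbf t}\big)^2 .$$

This is the $\chi^2$-divergence of $\rho Y+\sqrt{1-\rho^2}\,g$ from $g$, where $Y\sim\nu$ and $g\sim\mathcal N(0,I_d)$ are independent. The quantity $1+\chi_\rho$ is multiplicative over product laws.

**Theorem 8.** *Fix $d\in\{1,2\}$, an integer $b\ge1$, and $\theta\in(0,1/10)$. There is $c>0$, depending only on $b$, with the following property. Let $K\to\infty$, with*

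$$m\le K^b,\qquad\log N=K^{o(1)},\qquad1\le D\le c\,\frac{\log N}{\log K},\qquad\rho=K^{-1/2+\theta}.$$

*Let $Y\in\mathbb R^{m\times d}$ have independent rows with finitely supported laws $\nu_i$ on $[-\sqrt K,\sqrt K]^d$. Let $\mathcal F$ consist of at most $K^b$ polynomials on $\mathbb R^{m\times d}$, each of degree at most $b$ and with absolute coefficients summing to at most $K^b$. Assume that*

*(i) $\sum_i\chi_\rho(\nu_i)\le10^{-3}$;*

*(ii) with probability at least $1-\exp(-K^\theta)$, every $f\in\mathcal F$ is at least $K^{-b}$ at every matrix within entrywise distance $\rho$ of $Y$.*

*Let $A$ be Gaussian. With probability $1-o(1)$, uniformly in the $\nu_i$ and $\mathcal F$, there are a set $\mathcal H\subset\{0,K^{-1/2}\}^{N\times d}$ of matrices whose columns have disjoint supports of size $K$, and a linear functional $\Lambda$ on functions of $H\in\mathcal H$, such that*

$$\Lambda(1)>0,\qquad\Lambda\big(g(H)^2f(AH)\big)\ge0\tag{10}$$

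*for all polynomials $g$ of degree at most $D$ and all products $f$ of at most $D$ members of $\mathcal F$.*

To apply the theorem, we write the unknowns of a system, including its selectors, as affine functions of $H$. The equations must hold on $\mathcal H$. Each inequality must become either a nonnegative constant or $f(AH)\ge0$ with $f\in\mathcal F$. Applying $\Lambda$ to a degree-$D$ refutation would then give $-\Lambda(1)\ge0$, so none exists.

We use two standard tools.

- *Matrix Hoeffding* [18, Thm. 1.3]. The average of $n$ independent, centered, symmetric matrices of size $s$ and norm at most $R$ has an eigenvalue below $-\epsilon$ with probability at most $s\exp(-n\epsilon^2/(8R^2))$.
- *Gaussian hypercontractivity* [19, Ch. 5]. For $w\ge2$ and $0\le r\le(w-1)^{-1/2}$, multiplying each Hermite component of degree $t$ by $r^t$ is a contraction from $L^2$ to $L^w$.

The key step says that positivity survives when each coordinate is restricted to a short random list.

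**Lemma 9.** *Let $\gamma$ be a probability measure with full support on a finite set $\Omega$. Let $\mathcal T$ be a family of $M$ subsets of $[K]$, each of size at most $L$. For $\omega\in\Omega^K$, let $\Gamma(\omega)$ be a symmetric $\mathcal T\times\mathcal T$ matrix of norm at most $B$. Suppose that*

$$\mathbb E_{\omega\sim\gamma^K}\big[\mathbf g^{\mathsf T}\Gamma(\omega)\mathbf g\big]\ge0\quad\text{for all }\mathbf g=(g_T(\omega_T))_{T\in\mathcal T}.$$

*Draw $\omega_{l,i}\sim\gamma$ independently for $l\in[K]$ and $i\in[n]$. For $\sigma$ uniform on $[n]^K$, put $\omega(\sigma)=(\omega_{l,\sigma_l})_l$. Let $0<\epsilon\le B$. Except with probability*

$$KM(|\Omega|+n)^L\exp\big(-n\epsilon^4/(128B^4)\big),$$

*every $\mathbf g=(g_T(\sigma_T))_{T\in\mathcal T}$ satisfies*

$$\mathbb E_\sigma\big[\mathbf g^{\mathsf T}\Gamma(\omega(\sigma))\mathbf g\big]\ge-K\epsilon\,\mathbb E_\sigma\|\mathbf g\|_2^2 .$$

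*Proof.* We replace the coordinates by their lists one at a time. Condition on the first $l-1$ lists. Suppose that, after these replacements, the form is at least $-(l-1)\epsilon\,\mathbb E\|\mathbf g\|_2^2$.

Split $\mathbf g$ into $u=(g_T)_{T\not\ni l}$ and $v=(g_T)_{T\ni l}$. Then $u$ does not depend on coordinate $l$, while $v$ may be chosen separately for each value $o\in\Omega$ of that coordinate. Regard $u$ and $v(o)$ as elements of direct sums of $L^2$-spaces over the other coordinates. These sums have dimension at most $M(|\Omega|+n)^L$.

For fixed $o$, averaging over the other coordinates gives a quadratic form

$$\Phi_o(u,v)=\langle u,\Gamma_{00}(o)u\rangle+2\langle v,\Gamma_{10}(o)u\rangle+\langle v,\Gamma_{11}(o)v\rangle ,$$

whose blocks have norm at most $B$. Apply the induction hypothesis with $u=0$ and $v$ supported at one $o$. This gives $\Gamma_{11}(o)+l\epsilon I\succeq\epsilon I$. Hence the Schur complement

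$$S(o)=\Gamma_{00}(o)-\Gamma_{10}(o)^*\big(\Gamma_{11}(o)+l\epsilon I\big)^{-1}\Gamma_{10}(o)$$

has norm at most $2B^2/\epsilon$, and

$$\langle u,S(o)u\rangle=\min_v\big\{\Phi_o(u,v)+l\epsilon\|v\|^2\big\}.\tag{11}$$

Insert the minimizers $v(o)$ in the induction hypothesis to get $\mathbb E_\gamma S\succeq-(l-1)\epsilon I$. Matrix Hoeffding with $R=4B^2/\epsilon$ gives $\frac1n\sum_iS(\omega_{l,i})\succeq-l\epsilon I$, except with $1/K$ times the stated probability. By (11), for all $u,v_1,\dots,v_n$,

$$\frac1n\sum_i\Phi_{\omega_{l,i}}(u,v_i)\ge-l\epsilon\Big(\|u\|^2+\frac1n\sum_i\|v_i\|^2\Big).$$

This is the hypothesis after $l$ replacements. ∎

*Proof of Theorem 8.* Put $L=bD=K^{o(1)}$. Let $\mathcal T$ consist of all subsets of $[K]$ of size at most $L$, and let $M=|\mathcal T|\le(K+1)^L$.

**Step 1: lists and rounding.** Put $n=\lfloor N/(dK)\rfloor-1$. Choose disjoint $m\times d$ column submatrices $X_{l,i}$ of $A$, indexed by $l\in[K]$ and $i\in\{*\}\cup[n]$. Each $\sigma\in(\{*\}\cup[n])^K$ determines a matrix $H(\sigma)$ of the required type, with

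$$AH(\sigma)=K^{-1/2}\sum_lX_{l,\sigma_l}.$$

These matrices form $\mathcal H$.

We *round* a matrix by clipping its entries to $[-K^{\theta/2},K^{\theta/2}]$ and moving them to the nearest point of an equally spaced grid on this interval, with mesh between $e^{-K}/2$ and $e^{-K}$. Let $\gamma$ be the law of a rounded Gaussian $m\times d$ matrix, and let $\Omega$ be its support. Then $\log|\Omega|\le K^{b+2}$.

With probability $1-o(1)$, no entry of $A$ needs clipping. Condition on values of the $X_{l,*}$ that need none. For $i\in[n]$, let $\omega_{l,i}$ be the rounding of $X_{l,i}$.

**Step 2: a planted measure with bounded marginals.** Let $G_1,\dots,G_K$ be Gaussian $m\times d$ matrices, independent of each other and of $Y$. Let $\bar G$ be their average, and put

$$X_l=G_l-\bar G+K^{-1/2}Y,\qquad\text{so that}\qquad K^{-1/2}\sum_lX_l=Y.\tag{12}$$

Let $\omega_l$ be the rounding of $X_l$, and let $F_T$ be the density of $\omega_T$ with respect to $\gamma^T$.

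Fix $T$ with $1\le|T|\le3L$, and put $\rho_T=\sqrt{|T|/K}$. The matrix $|T|^{-1/2}\sum_{l\in T}X_l$ has the law of $\rho_TY+\sqrt{1-\rho_T^2}\,G_1$. The components of $X_T$ orthogonal to this sum are standard Gaussian and independent of it. Put $w=K^\theta$, so that $\rho_T\sqrt w\le\rho$. Rounding replaces a density by a conditional expectation, which contracts $L^w$. Hypercontractivity and (i) therefore give

$$\|F_T-1\|_{L^w(\gamma^T)}\le\Big(\prod_i\big(1+\chi_\rho(\nu_i)\big)-1\Big)^{1/2}\le\frac1{16}.\tag{13}$$

Let $\mathcal B$ be the event that the conclusion of (ii) fails, or some $X_l$ needs clipping, or $F_T(\omega_T)>2$ for some $|T|\le3L$. By (13),

$$\mathbb P\big(F_T(\omega_T)>2\big)=\mathbb E_\gamma\big[F_T\mathbf 1_{F_T>2}\big]\le2\,\mathbb E_\gamma|F_T-1|^w\le2\cdot16^{-w}.$$

A union bound and the Gaussian tail bound give $\mathbb P(\mathcal B)\le e^{-w/4}$.

Let $P'$ be the unnormalized law of $\omega$ on the complement of $\mathcal B$, and let $F_T'$ be its marginal densities. For $|T|\le3L$,

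$$0\le F_T'\le\min\{F_T,2\},\qquad\mathbb E_\gamma(F_T-F_T')=\mathbb P(\mathcal B).$$

By Markov's inequality, $\gamma^T(F_T'<1/2)\le4^{-w}+4e^{-w/4}$. There are at most $(N+1)^L=\exp(K^{o(1)})$ choices of $T\in\mathcal T$ and $\sigma_T\in[n]^T$. Hence, with probability $1-o(1)$,

$$F_T'\big(\omega(\sigma)_T\big)\ge\tfrac12\qquad\text{for all }T\in\mathcal T,\ \sigma\in[n]^K.\tag{14}$$

**Step 3: the functional.** Every function on $(\{*\}\cup[n])^K$ has a unique expansion

$$\phi(\sigma)=\sum_T\phi_T(\sigma_T)\,\mathbf 1[\sigma_l\ne*\text{ for all }l\in T].$$

Inclusion–exclusion gives $|\phi_T|\le2^{|T|}\sup|\phi|$. A polynomial of degree $t$ in $H(\sigma)$ has $\phi_T=0$ for $|T|>t$. Functions on $(\{*\}\cup\Omega)^K$ have the same kind of expansion.

Let $W$ be uniform on $\mathcal T$, and put $\pi_T=\mathbb P(W\cap T=\emptyset)$. With $\sigma$ uniform on $[n]^K$, define

$$\Lambda(\phi)=\sum_{|T|\le3L}\pi_T\,\mathbb E_\sigma\big[\phi_T(\sigma_T)\,F_T'(\omega(\sigma)_T)\big].$$

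In particular, $\Lambda(1)=1-\mathbb P(\mathcal B)>0$.

Fix a product $f$ as in (10). On $(\{*\}\cup\Omega)^K$, define

$$\bar f(\omega)=K^Lf\Big(K^{-1/2}\sum_l\omega_l\Big),$$

where a star in position $l$ stands for $X_{l,*}$. Then $|\bar f|\le K^{3L}$, and $\bar f_V=0$ for $V\notin\mathcal T$. For $T,T'\in\mathcal T$ and $\omega\in\Omega^K$, put

$$\Gamma^f_{T,T'}(\omega)=\sum_{V\in\mathcal T}\pi_{T\cup T'\cup V}\,\bar f_V(\omega_V)\,F'_{T\cup T'\cup V}(\omega_{T\cup T'\cup V}).$$

This matrix satisfies

$$\|\Gamma^f\|\le2^{L+1}M^2\sup|\bar f|.\tag{15}$$

Let $\mathbf g=(g_T)_{T\in\mathcal T}$ list the components of $g(H(\sigma))$. Multiplying the expansions, with $\bar f$ evaluated on the rounded lists, shows that

$$\Lambda(g^2\bar f)=\mathbb E_\sigma\big[\mathbf g^{\mathsf T}\Gamma^f(\omega(\sigma))\mathbf g\big].\tag{16}$$

**Step 4: strict positivity before sampling.** Let $\omega^W$ be $\omega$ with stars placed on $W$. For an outcome outside $\mathcal B$, rounding and placing stars change each entry of the sum in (12) by at most

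$$\sqrt Ke^{-K}+2LK^{\theta/2-1/2}\le\rho .$$

By (ii), $\bar f(\omega^W)\ge1$ for all $W\in\mathcal T$ and all $\omega$ in the support of $P'$. Thus every $\mathbf g=(g_T(\omega_T))_{T\in\mathcal T}$ satisfies

$$\mathbb E_{\gamma^K}\big[\mathbf g^{\mathsf T}\Gamma^f\mathbf g\big]=\int\mathbb E_W\Big[\bar f(\omega^W)\Big(\sum_{T\cap W=\emptyset}g_T\Big)^2\Big]dP'\ge\frac1M\int\|\mathsf J\mathbf g\|_2^2\,dP',$$

where $\mathsf J_{W,T}=\mathbf 1[W\cap T=\emptyset]$.

We have $\mathsf J=\mathsf Z\,\mathrm{diag}((-1)^{|V|})\,\mathsf Z^{\mathsf T}$, with $\mathsf Z_{W,V}=\mathbf 1[V\subset W]$. By Möbius inversion, $\mathsf Z^{-1}$ has entries in $\{0,\pm1\}$. Hence $\|\mathsf J^{-1}\|\le M^2$, and the last display is at least $M^{-5}\sum_T\mathbb E_\gamma[g_T^2F_T']$. Consequently,

$$\Gamma=\Gamma^f-M^{-5}\,\mathrm{diag}(F_T')$$

satisfies the hypothesis of Lemma 9, with $B=K^{O(L)}$.

**Step 5: sampling.** Take $\epsilon=M^{-5}/(4K)$. We have $K\le K^L\le N^{bc}$. For small $c=c(b)$, it follows that $n\epsilon^4/(128B^4)\ge N^{1/2}$. The logarithm of the prefactor in Lemma 9 is at most $K^{b+3}\le N^{1/4}$, and so is the logarithm of the number of products $f$. The lemma therefore applies to all $f$ at once, with probability $1-o(1)$. By (14) and (16),

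$$\Lambda(g^2\bar f)\ge\tfrac14M^{-5}\,\mathbb E_\sigma\|\mathbf g\|_2^2 .$$

It remains to undo the rounding. The function $K^Lf(AH(\sigma))$ differs from its rounded version by at most $K^{O(L)}e^{-K}$. By the estimate that gave (15), this changes the matrix in (16) by at most $K^{O(L)}e^{-K}<M^{-5}/4$ in norm. This proves (10). ∎

The following companion statement needs only $N\ge dK^2$. Its proof is a standard low-degree calculation, as in [10].

**Proposition 10.** *Let $N\ge dK^2$, and let $\rho$ and $Y$ be as in Theorem 8. In a Gaussian $A$, form $K$ disjoint lists of $K$ submatrices of size $m\times d$. Obtain $A'$ by replacing a uniformly chosen member of list $l$ by $X_l$ from (12), for each $l$. Then every polynomial $\phi$ of degree at most $K^{2\theta}$ satisfies*

$$|\mathbb E\phi(A')-\mathbb E\phi(A)|^2\le\big(e^{\sum_i\chi_\rho(\nu_i)}-1\big)\operatorname{Var}\phi(A).$$

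*Proof.* Let $H$ encode the choices. Given $H$ and $Y$, the matrix $A'$ is a Gaussian matrix conditioned on $A'H=Y$. On $\mathbb R^{m\times d}$, put $\Psi_t=\sum_{|\mathbf t|=t}(\mathbb E\psi_{\mathbf t}(Y))\psi_{\mathbf t}$. Then

$$\mathbb E\phi(A')=\mathbb E\Big[\phi(A)\sum_{t\le K^{2\theta}}\mathbb E_H\Psi_t(AH)\Big].$$

Two independent choices satisfy $H^{\mathsf T}H'=(V/K)I_d$, with $V\sim\mathrm{Bin}(K,1/K)$. Since $\mathbb EV^t\le t^t$, the term of degree $t$ has squared $L^2$-norm $\mathbb E(V/K)^t\,\|\Psi_t\|^2\le\rho^{2t}\|\Psi_t\|^2$. The terms are orthogonal, and these bounds sum over $t\ge1$ to $\prod_i(1+\chi_\rho(\nu_i))-1$. Apply the Cauchy–Schwarz inequality. ∎

## C. PROOF OF THEOREM 5

We take $c\le1/\beta$, so that (5) implies $N\ge m$.

### C.1. Upper bounds

Let $h$ denote $x-x_0$ in (P) and $x-x'$ in (U). Two selector vectors $s,s'$ combine into $s_l+s_l'-s_ls_l'$. In each system, $h$ therefore has selectors, again called $s$, whose sum is provably at most $2k$.

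Let $\mathcal E=\sum_{I\in[N]^t}E_Ih^I$, where $h^I=h_{I_1}\cdots h_{I_t}$ and $|E_I|\le E$. Lagrange's identity and the selector equations give an SoS proof of

$$\mathcal E^2\le\Big(\sum_IE_I^2s^I\Big)\Delta^{2t}\le V^2,\qquad V=E(\sqrt{2k}\,\Delta)^t.$$

Since $2V(V\pm\mathcal E)=(V\pm\mathcal E)^2+V^2-\mathcal E^2$, the inequalities

$$\pm\mathcal E\le E(\sqrt{2k}\,\Delta)^t\tag{17}$$

have proofs of degree $O(t)$.

*Part (a).* Take $\lambda$ and $\xi=k^{2+o(1)}/m$ from the proof of Theorem 3, applied to $x_0$. Put $w=Ah$ and $R=\min\{\alpha,\kappa\sqrt{2k}\,\Delta\}$. The constraints and (17) prove $R-w_i\ge0$ for all $i$, and $w_i+\xi\ge0$ when $\lambda_i>0$. Using (3) and (17), we obtain a constant-degree proof of

$$0\le\sum_i\lambda_i(w_i+\xi)(R-w_i)\le R\xi+(R+\xi)\mu_1(\lambda)\sqrt{2k}\,\Delta-\tfrac34\Delta^2\le R\xi+\xi\Delta-\tfrac58\Delta^2 .$$

The last number is negative when $\Delta>8\xi$ and $\Delta>\min\{\sqrt{2\alpha\xi},\,2\kappa\sqrt{2k}\,\xi\}$. This gives the upper bound in (a).

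*Parts (b) and (c).* Each entry in the definition of $\mu_{2t}$ is a Gaussian polynomial of degree $2t$ with mean $0$ and variance $O(1/m)$. Hypercontractivity and a union bound give $\mu_{2t}\le(\log N)^{O(1)}/\sqrt m$ with probability $1-o(1)$. Since $\beta>2j$, we have $\delta:=\max_{t\le j}(2k)^t\mu_{2t}=o(1)$.

By (17), the hypotheses of Lemma 7 for $y=Ah/\Delta$ have constant-degree proofs. So do (8) and (9), because a nonnegative univariate polynomial is a sum of squares. Take $v=1/\Delta$ for (N$_p$). For (U), take $v=\alpha/\Delta$ and $p=\infty$. We obtain a refutation whenever $v<\|Z_j\|_p-C\delta$.

### C.2. Lower bounds

**Lemma 11.** *Let $\rho\le1/2$.*

*(i) If $\nu$ is a finitely supported law on $\mathbb R$ that matches the moments of $G$ through order $2j+1$, then $\chi_\rho(\nu)\le C_\nu\rho^{4j+4}$.*

*(ii) The point mass at $2\rho$ has $\chi_\rho\le C\rho^4$.*

*(iii) For $2\rho\le\tau\le1$, the mean-zero law on $\{-\tau,1/\tau\}$ has $\chi_\rho\le C\rho^6/\tau^2$.*

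*Proof.* Mehler's formula gives

$$\sum_tr^{2t}\psi_t(y)^2=(1-r^4)^{-1/2}\exp\Big(\frac{r^2y^2}{1+r^2}\Big).$$

In particular, $\chi_{1/2}(\nu)<\infty$. In (i), only degrees $t\ge2j+2$ contribute, so $\chi_\rho(\nu)\le(2\rho)^{4j+4}\chi_{1/2}(\nu)$.

At $r_y=1/(2\max\{1,|y|\})$, Mehler's sum is at most $2$. Hence

$$\sum_{t\ge s}\rho^{2t}\psi_t(y)^2\le2(\rho/r_y)^{2s}\qquad\text{for }\rho\le r_y.\tag{18}$$

In (ii), degree one contributes $4\rho^4$, and (18) with $s=2$ bounds the rest. The law in (iii) has variance $1$ and mass at most $\tau^2$ at $1/\tau$. Only $t\ge3$ contributes, and $(\mathbb E\psi_t)^2\le2\psi_t(\tau)^2+2\tau^4\psi_t(1/\tau)^2$. Apply (18) with $s=3$. ∎

We apply Theorem 8 with $K=\lfloor k/2\rfloor$ and with $b$ large in terms of $\beta$ and $p$. Since $2j+2>\beta$, every sufficiently small $\theta$ satisfies

$$m\rho^{4j+4}=o(1).\tag{19}$$

*Part (a).* Fix $\delta\in(0,1)$, take $\theta<\delta/10$, and put

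$$\Delta=k^{-\delta}\min\{k/\sqrt m,\ k^{5/2}/m\}.$$

Then $\Delta\to0$. Condition on the columns in the support of $x_0$. We use Theorem 8 on the remaining columns, with $d=1$ and $x=x_0+\Delta H$. This vector is $k$-sparse and lies at distance $\Delta$ from $x_0$.

Let $\tau_i\Delta$ be the distance from $\langle a_i,x_0\rangle$ to its nearest threshold. Before conditioning, $\tau_i$ has density at most $C_\alpha\Delta$. We define $\nu_i$ when that threshold lies below the measurement, and reflect the law otherwise. In terms of $y=AH$, the constraint in row $i$ is

$$-\tau_i\le y_i\le\alpha/\Delta-\tau_i .\tag{20}$$

The right endpoint is at least $\max\{\tau_i,\alpha/(2\Delta)\}$. Put $\tau_0=\max\{4\rho,8\Delta/\alpha\}=o(1)$, and choose $\nu_i$ as follows.

- If $\tau_i<\tau_0$, use the point mass at $2\rho$.
- If $\tau_0\le\tau_i<\zeta_j+1$, use the law in Lemma 11(iii), with $\tau=\min\{\tau_i/2,1\}$.
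- If $\tau_i\ge\zeta_j+1$, use the law of $Z_j$.

In the second case, $1/\tau\le2/\tau_0\le\min\{\sqrt K,\alpha/(4\Delta)\}$. In all three cases, the support lies in the interval (20), at distance at least $2\rho$ from its endpoints. After a perturbation of size $\rho$, each bin constraint thus holds with margin $\Delta\rho\ge K^{-b}$. This verifies assumption (ii) of Theorem 8.

For assumption (i), Lemma 11 and the density bound give

$$\mathbb E\sum_i\chi_\rho(\nu_i)\le Cm\rho^{4j+4}+Cm\Delta\Big(\tau_0\rho^4+\frac{\rho^6}{\tau_0}\Big)\le o(1)+Cm\Delta\tau_0\rho^4 .$$

By the choice of $\Delta$,

$$m\Delta\tau_0\le Ck^\theta m\max\{\Delta k^{-1/2},\Delta^2\}\le Ck^{2-\delta+\theta}.$$

The expectation is therefore at most $o(1)+Ck^{5\theta-\delta}=o(1)$. By Markov's inequality, assumption (i) holds with probability $1-o(1)$.

Theorem 8 shows that (P) has no degree-$D$ refutation at this $\Delta$. Its constant $c$ does not depend on $\theta$, so $\delta$ can be arbitrarily small. This proves (a).

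*Part (b).* Fix $\Delta<1/\|Z_j\|_p$. Take $d=1$ and $h=\Delta H$, and let every $\nu_i$ be the law of $Z_j$. Assumption (i) follows from (19). For $p=\infty$, assumption (ii) holds because $\Delta\zeta_j<1$ and $\rho\to0$. For finite $p$, Hoeffding's inequality shows that $\Delta|Y|_p$ stays below $1$ by a fixed amount, except with probability $e^{-\Omega(m)}$. An entrywise perturbation of size $\rho$ changes $|Y|_p$ by at most $\rho$, so (ii) holds again. Theorem 8 proves (b).

*Part (c).* The Gauss–Hermite rule with $2j+2$ nodes has positive weights. These solve the invertible Vandermonde system for the moments of orders $0,\dots,2j+1$, and the solution stays positive if the nodes move slightly. Hence there is $\alpha_j>0$ such that every lattice $a\mathbb Z$ with $0<a\le2\alpha_j$ carries a finitely supported law with these moments.

Let $\alpha\le\alpha_j$, fix $\Delta<\alpha/\zeta_j$, and put $c_\Delta=\sqrt{1-\Delta^2/4}\ge1/2$. Choose such a law $\nu'$ on $(\alpha/c_\Delta)\mathbb Z$. Take $d=2$, and let every $\nu_i$ be the product of $\nu'$ and the law of $Z_j$. With $H_1,H_2$ the columns of $H$, put

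$$x=c_\Delta H_1+\tfrac\Delta2H_2,\qquad x'=c_\Delta H_1-\tfrac\Delta2H_2 .$$

These are $k$-sparse unit vectors at distance $\Delta$. Assumption (i) follows from Lemma 11(i) and (19).

On the support of $\nu_i$, the values $u_i$ and $u_i'$ lie within $\Delta\zeta_j/2<\alpha/2$ of the same point of $\alpha\mathbb Z$. The constraints of (U) on $u_i,u_i'$ therefore hold with a fixed margin, also after a perturbation of size $\rho$.

To obtain a finite family $\mathcal F$, choose a constant $t_0$ that exceeds all these values of $|u_i|$ and $|u_i'|$ by at least $1$. Replace the constraints for thresholds $|t|>t_0$ by $t_0\pm u_i\ge0$ and $t_0\pm u_i'\ge0$. Assumption (ii) then holds. Each discarded constraint is a nonnegative combination of products of at most two new ones. Theorem 8, applied with $2D$ in place of $D$, proves (c). ∎

## D. REFERENCES

[1] G. Pope, C. Studer, and M. Baes, "Coherence-based recovery guarantees for generalized basis-pursuit de-quantizing," *Proc. IEEE ICASSP*, 2012.

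[2] L. Jacques, D. K. Hammond, and M. J. Fadili, "Dequantizing compressed sensing: When oversampling and non-Gaussian constraints combine," *IEEE Trans. Inf. Theory*, vol. 57, no. 1, pp. 559–571, 2011.

[3] S. Dirksen, G. Lecué, and H. Rauhut, "On the gap between RIP-properties and sparse recovery conditions," arXiv:1504.05073.

[4] A. Moshtaghpour, L. Jacques, V. Cambareri, K. Degraux, and C. De Vleeschouwer, "Consistent basis pursuit for signal and matrix estimates in quantized compressed sensing," arXiv:1507.08268.

[5] L. Jacques, "Error decay of (almost) consistent signal estimations from quantized Gaussian random projections," *IEEE Trans. Inf. Theory*, vol. 62, no. 8, 2016.

[6] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, vol. 2, 1987.

[7] R. Vershynin, *High-Dimensional Probability*, Cambridge Univ. Press, 2018 (for the scalar concentration inequalities used throughout).

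[8] A. Juditsky and A. Nemirovski, "On verifiable sufficient conditions for sparse signal recovery via ℓ₁ minimization," *Math. Program.*, vol. 127, 2011.

[9] T. Wang, Q. Berthet, and Y. Plan, "Average-case hardness of RIP certification," arXiv:1605.09646.

[10] Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, "The average-case time complexity of certifying the restricted isometry property," arXiv:2005.11270.

[11] I. Diakonikolas, S. Karmalkar, S. Pang, and A. Potechin, "Sum-of-squares lower bounds for non-Gaussian component analysis," arXiv:2410.21426.

[12] B. Barak, S. Hopkins, J. Kelner, P. K. Kothari, A. Moitra, and A. Potechin, "A nearly tight sum-of-squares lower bound for the planted clique problem," *SIAM J. Comput.*, vol. 48, no. 2, pp. 687–735, 2019.

[13] Y. Yi and M. Neykov, "Non-asymptotic bounds for the ℓ∞ estimator in linear regression with uniform noise," arXiv:2108.07630.

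[14] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *Proc. IEEE FOCS*, 2017.

[15] R. Meka, A. Potechin, and A. Wigderson, "Sum-of-squares lower bounds for planted clique," *Proc. ACM STOC*, 2015.

[16] B. Barak, M. Hardt, T. Holenstein, and D. Steurer, "Subsampling mathematical relaxations and average-case complexity," *Proc. ACM-SIAM SODA*, 2011.

[17] G. Szegő, *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc., 1975.

[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.

[19] S. Janson, *Gaussian Hilbert Spaces*, Cambridge Univ. Press, 1997.
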